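# A short proof of the Bernshteĭn–von Mises theorem for logistic relative risk models with centred covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** De Blasi & Hjort (2007) gave a Bernshteĭn–von Mises theorem, in $L_1$ form, for the regression coefficients of a proportional hazards model with logistic relative risk and a Beta process prior. We give a short, self-contained proof. The data are assumed to have bounded covariates, a nonsingular limiting information matrix and a positive fraction still at risk when the study ends. The Beta process has a continuous mean and a concentration function bounded away from zero and infinity. The prior density of the coefficients is continuous and positive at the true value, and is integrable against some exponential weight. Finally, the covariates lie on both sides of zero in every direction. The original proof uses this centring, although the original statement does not list it, and we show that it cannot be omitted. The new proof rests on one global inequality for the partial likelihood and one elementary estimate of a Beta integral.

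*Key words:* Bernshteĭn–von Mises theorem, Beta process, convexity, hazard regression, partial likelihood

## 1. Introduction and summary

Let $(T_i,\delta_i,x_i)$, $i=1,\dots,n$, be right-censored survival data, where $\delta_i=1$ marks an observed death and $x_i\in\mathbb R^p$ is a covariate vector. De Blasi & Hjort (2007), hereafter DH, studied the model with cumulative hazards
$$
dA_i(t)=r(x_i^\top\gamma)\,dA(t),\qquad r(w)=\frac{e^w}{1+e^w}. \tag{1}
$$
They gave $A$ a Beta process prior (Hjort, 1990) and $\gamma$ an independent prior with density $\pi$. Their main asymptotic result, theorem 4, states that the posterior density of $\sqrt n(\gamma-\hat\gamma)$ converges in $L_1$ to a normal density, where $\hat\gamma$ maximizes the partial likelihood.

The proof in DH takes six lemmas. It compares the integrated likelihood with the partial likelihood through derivatives of order three, treats three regions of the parameter space separately, and controls the tail with an asymptotically concave majorant. It also relies on the frequentist theory of Prentice & Self (1983) and on integral expansions from De Blasi (2006). The plan goes back to Kim & Lee (2003), and Kim (2006) follows it for the Cox model. There are related theorems for competing risks (De Blasi & Hjort, 2009), for posteriors built directly on Cox's partial likelihood (Miller, 2021) and for log-concave posteriors (Brunel, 2026). We know of no other proof for model (1).

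Our proof has two ingredients.

The first is that the log-partial likelihood is concave in the *log relative risks*, although it need not be concave in $\gamma$. Its increment is exactly a linear martingale term minus a sum of nonnegative convex terms. After rescaling, the log relative risks generated by all $\gamma\in\mathbb R^p$ form a precompact family of functions of $x$. This gives a single upper bound on the whole parameter space, which both locates $\hat\gamma$ and dominates the posterior.

The second is the inequality $(1-s)^r\le 1-rs\le e^{-rs}$. It shows that the log ratio of the integrated likelihood to the partial likelihood has a gradient that is bounded on compact sets, uniformly in $n$. No higher derivative of the integrated likelihood is needed.

Several devices are borrowed. The martingale form of the score is due to Andersen & Gill (1982). Extending a local bound along rays by convexity, and then using dominated convergence, is the method of Hjort & Pollard (1993, lemma 2 and section 4B). Inequality (15) below is a version of lemma 3.2 of Huang et al. (2013); see also Bach (2010). Bounds of the integrated likelihood by $e^{Cn}$ times a partial likelihood appear in both Kim (2006) and DH.

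Section 2 gives the notation and conditions, and section 3 explains the centring condition. The theorem is stated in section 4 and deduced from two lemmas. Section 5 has concluding remarks, and the appendix proves the lemmas.

## 2. The logistic relative risk model

Observation takes place on $[0,\tau]$, with survivors censored at $\tau$. Put $N_i(t)=I\{T_i\le t,\ \delta_i=1\}$, $Y_i(t)=I\{T_i\ge t\}$ and $R(t)=\{i:Y_i(t)=1\}$. The data follow (1) with true parameters $(A_{\rm tr},\gamma_{\rm tr})$, where $A_{\rm tr}$ has a positive hazard rate. That is, the covariates are known at time zero, there are no tied deaths, and
$$
\tilde N_i(t)=N_i(t)-\int_0^tY_i(s)\,r(x_i^\top\gamma_{\rm tr})\,dA_{\rm tr}(s)
$$
are orthogonal martingales. The observations need not be identically distributed. We abbreviate 'with probability tending to one' to 'w.h.p.', and write $y^+$ and $y^-$ for the positive and negative parts of $y$.

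### 2.1. The partial likelihood and the posterior distribution

Write $r_i=r(x_i^\top\gamma)$ and $S(t,\gamma)=\sum_{j\in R(t)}r_j$. The log-partial likelihood is
$$
\ell_n(\gamma)=\sum_{i=1}^n\delta_i\log\frac{r_i}{S(T_i,\gamma)}. \tag{2}
$$
The Beta process with parameters $(c,A_0)$, for continuous $A_0$, has Lévy measure $\nu(ds,dt)=c(t)s^{-1}(1-s)^{c(t)-1}\,ds\,dA_0(t)$. For $I\subset\{1,\dots,n\}$ and $k=0,1$, define
$$
J_k(I,t)=\int_0^1s^k(1-s)^{c(t)-1}\prod_{j\in I}(1-r_js)\,ds, \tag{3}
$$
and let
$$
\rho_n(\gamma)=\int_0^\tau\!\!\int_0^1\Big\{1-\prod_{j\in R(t)}(1-r_js)\Big\}\,\nu(ds,dt). \tag{4}
$$
The marginal posterior density of $\gamma$ is proportional to $\exp\{\lambda_n(\gamma)\}\pi(\gamma)$, where
$$
\lambda_n(\gamma)=-\rho_n(\gamma)+\sum_{i=1}^n\delta_i\log\big\{r_i\,J_0(R(T_i)\setminus\{i\},T_i)\big\}. \tag{5}
$$
Up to an additive constant, this is the function in equation (34) of DH, whose sum (28) telescopes to (4). Their theorem, like ours, is a statement about this explicit function.

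Formula (5) can also be read off by Poisson calculus, in the manner of James (2006). The jumps $(s,t)$ of $A$ form a Poisson process with intensity $\nu$. The jump at which individual $i$ dies contributes $r_is\prod_{j\in R(T_i)\setminus\{i\}}(1-r_js)$ to the likelihood, and Mecke's equation integrates this factor against $\nu$. Every other jump contributes $w(s,t)=\prod_{j\in R(t)}(1-r_js)$, and the product of these factors has mean $\exp\{-\int(1-w)\,d\nu\}=e^{-\rho_n}$.

### 2.2. Regularity conditions

Let $P_t$ be the distribution that puts mass $r(x_j^\top\gamma_{\rm tr})/S(t,\gamma_{\rm tr})$ at $x_j$ for each $j\in R(t)$. If $R(t)$ is empty, let it be the unit mass at zero. Its mean and variance operators are $E_t$ and ${\rm Var}_t$. Put
$$
z(x)=\{1-r(x^\top\gamma_{\rm tr})\}x,\qquad \Sigma_n=n^{-1}\sum_{i=1}^n\delta_i\,{\rm Var}_{T_i}(z). \tag{6}
$$
We use the following conditions.

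**(A)** There are constants $M,\kappa>0$ such that $|x_i|\le M$ for all $i$, and $\sum_iY_i(\tau)\ge\kappa n$ w.h.p.

**(B)** $\Sigma_n\to_p\Sigma$, a positive definite matrix.

**(C)** For each unit vector $u$ there is $\kappa_u>0$ such that $\sum_i\delta_i(u^\top x_i)^+\ge\kappa_un$ w.h.p.

**(D)** $A_0$ is continuous and $0<c_*\le c(t)\le c^*<\infty$ on $[0,\tau]$. The density $\pi$ is continuous and positive at $\gamma_{\rm tr}$, and $\int e^{-b|\gamma|}\pi(\gamma)\,d\gamma<\infty$ for some $b>0$.

Condition (A) is listed in theorem 4 of DH. Condition (B) is the convergence of the information matrix displayed in their section 3, and is all we need of their frequentist conditions. The bounds on $c$ are those of their lemma 9. The integrability condition in (D) admits every proper density and every bounded improper one.

Throughout, $r_*=r(-M|\gamma_{\rm tr}|)$. For $|x|\le M$, both $r(x^\top\gamma_{\rm tr})$ and $1-r(x^\top\gamma_{\rm tr})$ are at least $r_*$.

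## 3. Centred covariates

DH recommend centring the covariates in their section 2.2, and assume it in the proof of their lemma 7. Condition (C) is a weak form of that assumption. This section verifies it in two ways and shows that it cannot be dropped. Nothing here is used in the proof of the theorem.

### 3.1. Condition (C) follows from what the original proof uses

The tail argument of DH takes $n^{-1}\{\ell_n(\gamma)-\ell_n(\gamma_{\rm tr})\}$ to converge in probability to a concave function $d$ with a unique maximum. Such a function tends to $-\infty$ along every ray, and this alone implies (C).

Indeed, $\log r(w)\ge-w^--\log2$ and $S(t,\gamma)\le S(t,\gamma_{\rm tr})/r_*$, so for $k>0$,
$$
\ell_n(-ku)-\ell_n(\gamma_{\rm tr})\ge-k\sum_i\delta_i(u^\top x_i)^+-n\log(2/r_*).
$$
Choosing $k$ with $d(-ku)<-1-\log(2/r_*)$ gives (C) with $\kappa_u=1/k$.

### 3.2. Condition (C) follows from centring at the mean

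Assume (A), (B) and $n^{-1}\sum_ix_i\to_p0$. Assume also that follow-up times do not pile up at zero: for each $\varepsilon>0$ there is $t>0$ such that, w.h.p., at most $\varepsilon n$ of the $T_i$ are below $t$. This is automatic for i.i.d. positive $T_i$.

By (A), each individual has $P_t$-mass at most $1/(\kappa r_*n)$ w.h.p., so in the ordering of symmetric matrices,
$$
\kappa r_*\Sigma_n\le n^{-1}\sum_iz(x_i)z(x_i)^\top\le n^{-1}\sum_ix_ix_i^\top. \tag{7}
$$
Since $2y^+\ge y+y^2/M$ for $|y|\le M$, there is $\eta>0$ with $n^{-1}\sum_i(u^\top x_i)^+\ge2\eta$ w.h.p. Take the $t$ that corresponds to $\varepsilon=\eta/M$. Replacing each $\delta_i$ by its compensator, at the cost of a martingale term with variance $O(1/n)$, gives
$$
n^{-1}\sum_i\delta_i(u^\top x_i)^+\ge r_*A_{\rm tr}(t)\,n^{-1}\sum_iY_i(t)(u^\top x_i)^++o_p(1)\ge r_*A_{\rm tr}(t)\eta+o_p(1).
$$
This proves (C).

### 3.3. The theorem fails without centring

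Let the $x_i$ be i.i.d. uniform on $\{1,2\}$, with censoring only at $\tau$, and let $\pi$ be standard normal. Compare $\gamma=\log2$ and constant baseline hazard $9$ with $\gamma=\log3$ and constant baseline hazard $8$. Both give the two groups hazard rates $6$ and $36/5$, so the data have the same law.

The pair $(z(1),z(2))$ equals $(1/3,2/5)$ in the first case and $(1/4,1/5)$ in the second. Hence $\Sigma>0$ in both, and both satisfy the conditions listed in theorem 4 of DH. But the function $g_n$ in (8) below cannot converge to both of the asserted limits, which differ at $h=0$. Reading $\hat\gamma$ as a consistent local maximizer does not help, since the posterior cannot concentrate at both $\log2$ and $\log3$.

## 4. Bayesian asymptotics: the Bernshteĭn–von Mises theorem

The posterior density of $h=\sqrt n(\gamma-\hat\gamma)$ is proportional to
$$
g_n(h)=\exp\{\lambda_n(\hat\gamma+h/\sqrt n)-\lambda_n(\hat\gamma)\}\,\pi(\hat\gamma+h/\sqrt n).
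$$
Let $\phi(h)=\exp(-\tfrac12h^\top\Sigma h)$.

**Theorem 1** (theorem 4 of DH, with the centring made explicit)

*Assume (A)–(D). Then $\ell_n$ attains its maximum w.h.p., any maximizer $\hat\gamma$ is $\sqrt n$-consistent, and*
$$
\int_{\mathbb R^p}|g_n(h)-\phi(h)\pi(\gamma_{\rm tr})|\,dh\to_p0. \tag{8}
$$
*In particular, the total variation distance between the posterior distribution of $\sqrt n(\gamma-\hat\gamma)$ and $N_p(0,\Sigma^{-1})$ tends to zero in probability.*

We need two lemmas, both proved in the appendix. Write $m(\theta)=\min(|\theta|,|\theta|^2)$.

**Lemma 1**

*Under (A) and (B), there are random vectors $Z_n=O_p(1)$ such that, uniformly for $h$ in bounded sets,*
$$
\ell_n(\gamma_{\rm tr}+h/\sqrt n)-\ell_n(\gamma_{\rm tr})=h^\top Z_n-\tfrac12h^\top\Sigma h+o_p(1). \tag{9}
$$
*If (C) also holds, there is $a>0$ such that, w.h.p.,*
$$
\ell_n(\gamma_{\rm tr}+\theta)-\ell_n(\gamma_{\rm tr})\le\sqrt n\,\theta^\top Z_n-an\,m(\theta)\qquad\text{for all }\theta\in\mathbb R^p. \tag{10}
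$$

**Lemma 2**

*Under (A) and (D), the difference $D_n=\lambda_n-\ell_n$ has the following properties.*

*(i) There is a constant $C$ such that $D_n(\gamma)-D_n(\gamma_{\rm tr})\le Cn$ for all $\gamma$.*

*(ii) For each ball $G$ there is a constant $C_G$ such that $\sup_G|\nabla D_n|\le C_G$ w.h.p.*

*Proof of theorem 1.* Let $H_n(h)=\lambda_n(\gamma_{\rm tr}+h/\sqrt n)-\lambda_n(\gamma_{\rm tr})$. By lemma 2(ii), $H_n$ also has the expansion (9).

Apply lemma 2(ii) on the ball $|\theta|\le\max(1,2C/a)$ and lemma 2(i) outside it. This gives a constant $C'\ge0$ such that, w.h.p.,
$$
D_n(\gamma_{\rm tr}+\theta)-D_n(\gamma_{\rm tr})\le C'+\tfrac12an\,m(\theta)\qquad\text{for all }\theta.
$$
Add this to (10). Since $|Z_n|+1\le a\sqrt n/2$ w.h.p., we obtain, w.h.p. and for all $h$,
$$
H_n(h)\le C'+|h||Z_n|-\tfrac12a|h|\min(|h|,\sqrt n)\le B_n-|h|, \tag{11}
$$
where $B_n=C'+(|Z_n|+1)^2/(2a)=O_p(1)$.

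By (10), the left side of (9) is also at most $B_n-|h|$. So $\ell_n$ attains its maximum, and $\hat h=\sqrt n(\hat\gamma-\gamma_{\rm tr})$ satisfies $|\hat h|\le B_n$. Comparing the values of (9) at $\hat h$ and at $\Sigma^{-1}Z_n$ shows that $\hat h=\Sigma^{-1}Z_n+o_p(1)$.

It follows that $\phi_n(h)=\exp\{H_n(\hat h+h)-H_n(\hat h)\}$ converges in probability to $\phi(h)$, uniformly on bounded sets. By (11), $\phi_n(h)\le W_ne^{-|\hat h+h|}$, where $W_n=\exp\{B_n-H_n(\hat h)\}=O_p(1)$. As $g_n(h)=\phi_n(h)\pi(\hat\gamma+h/\sqrt n)$, the integral in (8) is at most
$$
\pi(\gamma_{\rm tr})\int|\phi_n-\phi|\,dh+W_n\int e^{-|h|}\,|\pi(\gamma_{\rm tr}+h/\sqrt n)-\pi(\gamma_{\rm tr})|\,dh. \tag{12}
$$

The first integral is $o_p(1)$, by the uniform convergence on bounded sets and the envelope $\phi_n(h)\le W_ne^{B_n}e^{-|h|}$.

The second integral is not random. By continuity of $\pi$ at $\gamma_{\rm tr}$, its part over $|h|\le\varepsilon\sqrt n$ is small with $\varepsilon$, uniformly in $n$. For $\sqrt n>b$ the remaining part is at most
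$$
n^{p/2}e^{-(\sqrt n-b)\varepsilon}\int e^{-b|\theta|}\{\pi(\gamma_{\rm tr}+\theta)+\pi(\gamma_{\rm tr})\}\,d\theta\to0.
$$
This proves (8). The last assertion follows on normalizing $g_n$, since $\pi(\gamma_{\rm tr})>0$. ∎

## 5. Concluding remarks

*The Jeffreys prior.* The prior proposed by DH is $\pi_n(\gamma)=\det\{n^{-1}\sum_i(1-r_i)^2x_ix_i^\top\}^{1/2}$, which depends on the covariates. Under (A) these functions are uniformly bounded and equicontinuous, so the second integral in (12) still tends to zero. By (7), $\pi_n(\gamma_{\rm tr})$ is bounded away from zero w.h.p. Theorem 1 therefore holds with $\pi_n$ in place of $\pi$.

*Sharpness of the centring condition.* For i.i.d. data, (C) is necessary if the theorem is to cover the flat prior. If (C) fails, there is a unit vector $u$ such that $u^\top x_i\le0$ for every observed death, almost surely. The $r_i$ of these individuals do not decrease as $\gamma$ moves in the direction $-u$. Also $\rho_n\le nA_0(\tau)$, and $J_0\ge1/(n+c^*+1)$ by (17). So $\lambda_n$ is bounded below on a half-infinite cylinder, and the posterior is improper.

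*What remains without centring.* By (13), (14) and (16), conditions (A) and (B) alone give (10) on some ball $|\theta|\le\varepsilon$. If (D) holds and $\hat\gamma$ is consistent, the same proof gives (8) with the integral restricted to $|\hat\gamma+h/\sqrt n-\gamma_{\rm tr}|\le\varepsilon$. In that setting, (8) holds if and only if the posterior is consistent.

## References

Andersen, P. K. & Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384–414.

Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

De Blasi, P. (2006). Doctoral thesis, as cited in De Blasi & Hjort (2007).

De Blasi, P. & Hjort, N. L. (2007). Bayesian survival analysis in proportional hazard models with logistic relative risk. *Scand. J. Statist.* **34**, 229–257.

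De Blasi, P. & Hjort, N. L. (2009). The Bernstein–von Mises theorem in semiparametric competing risks models. *J. Statist. Plann. Inference* **139**, 2316–2328.

Hjort, N. L. (1990). Nonparametric Bayes estimators based on Beta processes in models for life history data. *Ann. Statist.* **18**, 1259–1294.

Hjort, N. L. & Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.

Huang, J., Sun, T., Ying, Z., Yu, Y. & Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–1165.

James, L. F. (2006). Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* **34**, 416–440.

Kim, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Ann. Statist.* **34**, 1678–1700.

Kim, Y. & Lee, J. (2003). Bayesian bootstrap for proportional hazards models. *Ann. Statist.* **31**, 1905–1922.

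Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**; arXiv:1907.09611.

Prentice, R. L. & Self, S. G. (1983). Asymptotic distribution theory for Cox-type regression models with general relative risk form. *Ann. Statist.* **11**, 804–813.

## Appendix: proof of lemmas 1 and 2

For a continuous function $f$ on the ball $|x|\le M$, let $\|f\|$ be its supremum norm. The function $\psi=\log r$ is increasing and concave, $\psi'=1-r$, and $\psi''$ and $\psi'''$ are bounded.

### Proof of lemma 1

Define
$$
U_n(f)=\sum_i\delta_i\{f(x_i)-E_{T_i}f\},\qquad K_t(f)=\log E_t\exp(f-E_tf),
$$
and put $f_\theta(x)=\psi(x^\top(\gamma_{\rm tr}+\theta))-\psi(x^\top\gamma_{\rm tr})$, so that $\|f_\theta\|\le M|\theta|$. Since $S(t,\gamma_{\rm tr}+\theta)/S(t,\gamma_{\rm tr})=E_te^{f_\theta}$, we have the exact identity
$$
\ell_n(\gamma_{\rm tr}+\theta)-\ell_n(\gamma_{\rm tr})=U_n(f_\theta)-\sum_i\delta_iK_{T_i}(f_\theta). \tag{13}
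$$

*The linear term.* By the definition of $P_t$, $\sum_iY_i(t)r(x_i^\top\gamma_{\rm tr})\{f(x_i)-E_tf\}=0$. Hence
$$
U_n(f)=\sum_i\int_0^\tau\{f(x_i)-E_tf\}\,d\tilde N_i(t),
$$
and $U_n(f)$ has second moment at most $4n\|f\|^2$ for each fixed $f$. In particular, $Z_n=n^{-1/2}U_n(z)$, defined coordinatewise, is $O_p(1)$.

Let $e_\theta=f_\theta-\theta^\top z$. With $w=x^\top\gamma_{\rm tr}$ and $v=x^\top\theta$,
$$
\begin{aligned}
e_\theta(x)&=\psi(w+v)-\psi(w)-v\psi'(w),\\
\nabla_xe_\theta(x)&=\{\psi'(w+v)-\psi'(w)-v\psi''(w)\}\,\gamma_{\rm tr}+\{\psi'(w+v)-\psi'(w)\}\,\theta.
\end{aligned}
$$
The first line and the coefficient of $\gamma_{\rm tr}$ are $O(\min(|v|,v^2))$. The coefficient of $\theta$ is $O(\min(1,|v|))$. Thus the functions $e_\theta/m(\theta)$, $\theta\ne0$, are uniformly bounded and uniformly Lipschitz on $|x|\le M$.

By the Arzelà–Ascoli theorem, this family has a finite $\varepsilon$-net in the supremum norm for each $\varepsilon>0$. On the net, $U_n=O_p(\sqrt n)$. Passing from a member of the family to the nearest point of the net changes $U_n$ by at most $2n\varepsilon$. Therefore
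$$
\sup_{\theta\ne0}\frac{|U_n(f_\theta)-\sqrt n\,\theta^\top Z_n|}{n\,m(\theta)}\to_p0. \tag{14}
$$

*The convex terms.* The function $\xi\mapsto K_t(\xi f)$ is convex, and its value and derivative vanish at zero. Its second derivative is the variance of $f$ under the distribution with density $e^{\xi f}/E_te^{\xi f}$ with respect to $P_t$. For $0\le\xi\le1$ this density lies between $e^{-2\|f\|}$ and $e^{2\|f\|}$. A variance is the minimum over $y$ of the mean of $(f-y)^2$, so Taylor's formula gives
$$
\tfrac12e^{-2\|f\|}\,{\rm Var}_tf\le K_t(f)\le\tfrac12e^{2\|f\|}\,{\rm Var}_tf. \tag{15}
$$
For $|\theta|\le1$ we have $\|e_\theta\|=O(|\theta|^2)$, and hence ${\rm Var}_tf_\theta=\theta^\top{\rm Var}_t(z)\theta+O(|\theta|^3)$. By (15),
$$
\sum_i\delta_iK_{T_i}(f_\theta)=\tfrac12n\,\theta^\top\Sigma_n\theta+O(n|\theta|^3), \tag{16}
$$
with a nonrandom implied constant. Now (13), (14), (16) and (B) give (9).

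*The global bound.* The map $u\mapsto n^{-1}\sum_i\delta_i(u^\top x_i)^+$ is $M$-Lipschitz. By (C) and compactness of the unit sphere, there is $\eta>0$ such that, w.h.p.,
$$
\sum_i\delta_i(u^\top x_i)^+\ge2\eta n\qquad\text{for all unit vectors }u.
$$
On this event there are at least $2\eta n/M$ deaths. Let $t$ be one of the first $\lceil\eta n/M\rceil$ death times. Deaths before $t$ contribute at most $\eta n$ to the sum. Every other individual who dies belongs to $R(t)$ and has $P_t$-mass at least $r_*/n$. Hence $E_t(u^\top x)^+\ge\beta$ for all unit vectors $u$, where $\beta=r_*\eta$.

Fix $\theta\ne0$. Since $\psi$ is increasing, $f_\theta\ge0$ wherever $\theta^\top x\ge0$. Since $\psi$ is concave, $f_\theta\le\theta^\top z$, and so $f_\theta^-\ge r_*(\theta^\top x)^-$. Taking $u=\pm\theta/|\theta|$ yields
$$
P_t(f_\theta\ge0)\ge\beta/M,\qquad E_tf_\theta^-\ge r_*\beta|\theta|.
$$
For independent draws $X,X'$ from $P_t$, it follows that
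$$
{\rm Var}_tf_\theta=\tfrac12E\{f_\theta(X)-f_\theta(X')\}^2\ge P_t(f_\theta\ge0)\,E_t\{(f_\theta^-)^2\}\ge r_*^2\beta^3|\theta|^2/M.
$$
Put $\xi=\min(1,1/|\theta|)$, so that $\|\xi f_\theta\|\le M$ and $\xi|\theta|^2=m(\theta)$. By convexity and (15),
$$
K_t(f_\theta)\ge\xi^{-1}K_t(\xi f_\theta)\ge\tfrac12e^{-2M}\xi\,{\rm Var}_tf_\theta\ge\frac{e^{-2M}r_*^2\beta^3}{2M}\,m(\theta).
$$
This holds at no fewer than $\eta n/M$ death times, and $K_t\ge0$ at the others. So there is $a>0$ such that, w.h.p., $\sum_i\delta_iK_{T_i}(f_\theta)\ge2an\,m(\theta)$ for all $\theta$. Together with (13) and (14), this gives (10). ∎

### Proof of lemma 2

Write $\sigma=\sum_{j\in I}r_j$, $c=c(t)$ and $C_0=2+6/c_*$. We claim that, for $k=0,1$,
$$
(\sigma+c+1)^{-k-1}\le J_k(I,t)\le\sigma^{-k-1}(1+C_0/\sigma). \tag{17}
$$
For the lower bound, $1-r_js\ge(1-s)^{r_j}$ gives $J_0\ge1/(\sigma+c)$ and $J_1\ge1/\{(\sigma+c)(\sigma+c+1)\}$.

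For the upper bound, use $\prod_{j\in I}(1-r_js)\le e^{-\sigma s}$ and
$$
(1-s)^{c-1}=(1+s)(1-s)^c+s^2(1-s)^{c-1}\le1+s+s^2(1-s)^{c-1}.
$$
Since $s^{k+2}e^{-\sigma s}\le(k+2)!/\sigma^{k+2}$, integration gives
$$
J_k\le\frac{k!}{\sigma^{k+1}}+\frac{(k+1)!}{\sigma^{k+2}}+\frac{(k+2)!}{c\,\sigma^{k+2}},
$$
which proves (17).

By (2) and (5),
$$
D_n=-\rho_n+\sum_i\delta_i\log Q_i,\qquad Q_i=S(T_i,\gamma)\,J_0(R(T_i)\setminus\{i\},T_i).
$$

(i) The integrand in (4) lies between $0$ and $ns$, so $0\le\rho_n\le nA_0(\tau)$. For $I=R(T_i)\setminus\{i\}$ we have $\sigma\le S(T_i,\gamma)\le\sigma+1$. If $\sigma\le1$, the trivial bound $J_0\le1/c_*$ gives $Q_i\le2/c_*$. If $\sigma>1$, then (17) gives $Q_i\le2(1+C_0)$. At $\gamma=\gamma_{\rm tr}$ we have $S(T_i,\gamma)\ge r_*$, so (17) also gives $Q_i\ge r_*/(r_*+c^*+1)$. These bounds prove (i).

(ii) Work on the event $\sum_iY_i(\tau)\ge\kappa n$. There $S(t,\gamma)/n$ lies between a positive constant and $1$, for all $t\le\tau$ and $\gamma\in G$. If $I$ is $R(t)$ with at most two individuals removed, (17) gives
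$$
J_k(I,t)=S(t,\gamma)^{-k-1}\{1+O(1/n)\},
$$
uniformly in $I$, $t$ and $\gamma\in G$.

Regard $r_1,\dots,r_n$ as free variables. Both $\rho_n$ and $J_0$ are affine in each of them, and
$$
\frac{\partial\rho_n}{\partial r_j}=\int_0^{T_j}c(t)\,J_0(R(t)\setminus\{j\},t)\,dA_0(t)=O(1/n).
$$
For $j\in R(T_i)\setminus\{i\}$,
$$
\frac{\partial\log Q_i}{\partial r_j}=\frac1{S(T_i,\gamma)}-\frac{J_1(R(T_i)\setminus\{i,j\},T_i)}{J_0(R(T_i)\setminus\{i\},T_i)}=O(1/n^2).
$$
The same derivative equals $1/S(T_i,\gamma)=O(1/n)$ for $j=i$, and is zero for $j\notin R(T_i)$. Summing over $i$ gives $\partial D_n/\partial r_j=O(1/n)$, uniformly in $j$ and $\gamma\in G$. Since $|\nabla_\gamma r_j|\le M/4$, the chain rule gives $\sup_G|\nabla D_n|=O(1)$, with a nonrandom implied constant. ∎
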